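\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bfT}{\mathbf T}
\newcommand{\bfSigma}{\boldsymbol\Sigma}
\newcommand{\mbS}{\mathbb S_2}
\newcommand{\mbB}{\mathbb B_2}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\risk}{\mathfrak M}
\newcommand{\erank}{\mathrm r}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MoM}{MoM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
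\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax estimation of simple random tensors under weak moments: sharp rates beyond the effective rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error, in operator norm, for estimating the tensor $\esp[\bx^{\otimes q}]$, $q\ge2$, of a centered random vector that is $L^p$--$L^2$ hypercontractive with $q<p<2q$. The covariance has unknown eigenvectors and an arbitrary spectrum, prescribed up to a factor of two. Oliveira, Rico and Thompson obtained the rate $(\erank/n)^{1-q/p}$, where $\erank$ is the effective rank. We show that it can be lowered to $\sqrt{\erank/n}+(\erank_{p,q}/n)^{1-q/p}$ and no further, where $\erank_{p,q}\lesssim\erank$ is given by a Lorentz norm of the spectrum. Our full bounds match up to constants depending only on $(p,q)$, for every sample size, adversarial contamination rate below $1/2$, failure probability at most $1/8$ and hypercontractive constant at least $\sqrt{2p}$. The gain can be polynomial in $n$, already for covariance matrices. We also construct a distribution on which their trimmed-mean estimator stays at the old rate; for even $q$, it does so at every trimming level up to $n/4$. Our optimal estimator, like theirs, is not computationally efficient.
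\end{abstract}

\section{Introduction}

Many statistical procedures start from an estimate of the moment tensor, or \emph{simple tensor}, $\bfT:=\esp[\bx^{\otimes q}]$ of a centered random vector $\bx\in\re^d$. For $q=2$ this is the covariance matrix $\bfSigma$. We abbreviate $\bfT(\bu,\ldots,\bu)$ to $\bfT(\bu)$ and measure errors in the operator norm $\|\bfT\|:=\sup_{\|\bu\|_2=1}|\bfT(\bu)|$.

Dimension-free bounds for this problem are usually expressed through the \emph{effective rank}
\[
\erank(\bfSigma):=\tr(\bfSigma)/\|\bfSigma\|.
\]
With $n\ge\erank$ Gaussian observations, the sample covariance has error of order $\|\bfSigma\|\sqrt{\erank/n}$ \cite{KL}. Robust estimators achieve the same under $L^4$--$L^2$ equivalence \cite{AZ,OR}. Oliveira, Rico and Thompson \cite{ORT} extended this to order $q$ under $2q$ moments. They also treated the \emph{weak-moment regime} of $p<2q$ moments, in which $\langle\bx,\bu\rangle^q$ may have infinite variance. There they obtained the rate $(\erank/n)^{1-q/p}$. The lower bound they prove is one-dimensional and concerns only the contamination rate.

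This leaves three questions.
\begin{enumerate}
\item For which spectra is the weak-moment rate of \cite{ORT} optimal?
\item When it is not, which function of the spectrum governs the error?
\item Could a better choice of the trimming level make their estimator optimal?
\end{enumerate}
We answer the first two by computing the minimax rate for every spectrum. For even $q$, an example answers the third in the negative for all trimming levels up to $n/4$.

\subsection{Main result}

We use the sampling model of \cite{ORT}, without its assumption that an estimator of the effective rank is available. Throughout, $q\ge2$ is an integer, $p>q$, and
\[
\theta:=1-q/p .
\]

\begin{assumption}[Hypercontractivity]\label{a:moments}
The vectors $\bx_1,\ldots,\bx_n$ are independent copies of a centered vector $\bx\in\re^d$ with covariance $\bfSigma\ne\mathbf 0$, and
$\kappa_p:=\sup\{\|\langle\bx,\bu\rangle\|_{L^p}:\|\bfSigma^{1/2}\bu\|_2\le1\}$ is finite.
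\end{assumption}

\begin{assumption}[Adversarial contamination]\label{a:cont}
We observe $\tilde\bx_1,\ldots,\tilde\bx_n$, which differ from $\bx_1,\ldots,\bx_n$ in at most $\epsilon n$ positions, where $\epsilon\in[0,1/2)$. The changes may depend on the whole sample.
\end{assumption}

A \emph{spectrum} $\lambda$ is a sequence $\lambda_1\ge\cdots\ge\lambda_d\ge0$ with $\lambda_1>0$, extended by zeros. Put $\erank(\lambda):=\sum_i\lambda_i/\lambda_1$. Let $\calP(\lambda,p,\kappa)$ be the class of centered laws on $\re^d$ such that
\[
\kappa_p\le\kappa\qquad\text{and}\qquad\lambda_i/2\le\lambda_i(\bfSigma)\le2\lambda_i\quad\text{for all }i .
\]
Some slack in the eigenvalues is needed, since an exactly flat spectrum would determine $\bfSigma$. The \emph{minimax error} $\risk$ is the infimum of those $\rho$ for which some estimator satisfies $\prob(\|\widehat\bfT-\bfT\|>\rho)\le\delta$ for every law in $\calP(\lambda,p,\kappa)$ and every contamination allowed by Assumption~\ref{a:cont}.

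For $q<p<2q$, define the \emph{Lorentz rank}
\begin{equation}\label{e:rank}
\erank_{p,q}(\lambda):=\Big\|\Big(2^{j\theta}\sqrt{\lambda_{2^j}/\lambda_1}\Big)_{j\ge0}\Big\|_{\ell_s}^{1/\theta},
\qquad
s:=\begin{cases}\infty,&p\le2q-2,\\[2pt] \dfrac{2p}{p-2q+2},&p>2q-2.\end{cases}
\end{equation}
The norm in \eqref{e:rank} is the dyadic form of the Lorentz $\ell_{1/\theta,s}$ norm of $(\sqrt{\lambda_i/\lambda_1})_i$. For covariance matrices,
\[
\erank_{p,2}(\lambda)\asymp\Big(\sum_i i\,(\lambda_i/\lambda_1)^{p/(p-2)}\Big)^{1/2}.
\]
Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the constants may depend.

\begin{theorem}[Main result]\label{t:main}
Let $q<p<2q$, $\kappa\ge\sqrt{2p}$, $\delta\in(0,1/8]$ and $\epsilon\in[0,1/2)$. Set
\[
B:=\kappa^{2p/(p-2)},\qquad N:=n/B,\qquad t:=\log(1/\delta)+\epsilon n .
\]
For all $n,d\ge1$ and every spectrum $\lambda$,
\[
\risk\asymp_{p,q}B^{\frac q2-1}\lambda_1^{\frac q2}\,
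\min\left\{1,\ \sqrt{\frac{\erank(\lambda)}{N}}+\left(\frac{\erank_{p,q}(\lambda)+t}{N}\right)^{1-\frac qp}\right\}.
\]
\end{theorem}

Since $B^{q/2-1}N^{-\theta}=\kappa^qn^{-\theta}$, the weak-moment bound of \cite{ORT} reads $B^{q/2-1}\lambda_1^{q/2}((\erank+t)/N)^\theta$ in this notation. Summing the inequalities $2^{j\theta}\sqrt{\lambda_{2^j}/\lambda_1}\le2^{j\theta}\min\{1,\sqrt{2^{-j}\erank}\}$ gives $\erank_{p,q}\lesssim_{p,q}\erank$. The two ranks are comparable for flat spectra, so their bound is optimal there when $\erank+t\le N$.

For decaying spectra it can be far from optimal. Take $d=n$ and $\lambda_i=i^{-a}$ with $0<a<1$, fix $\kappa$ and $\delta$, and let $\epsilon=0$. The bound of \cite{ORT} is $n^{-a\theta}$, whereas
\[
\risk\asymp\begin{cases}
n^{-a/2},&a<2\theta,\\
n^{-\theta}(\log n)^{1/s},&a=2\theta,\\
n^{-\theta},&a>2\theta.
\end{cases}
\]
The first line is the Gaussian rate $\sqrt{\erank/n}$, reached although $\langle\bx,\bu\rangle^q$ need not have a variance. The last is the rate for a single scalar moment, reached although $\erank\asymp n^{1-a}$.

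The upper bound comes from an estimator that does not know the spectrum. We write $\erank_{p,q}(\bfSigma)$ for the Lorentz rank of the eigenvalues of $\bfSigma$.

\begin{theorem}[Upper bound]\label{t:upper}
Let $b\in\mathbb N$ and $\delta\in(0,1/8]$. There is an estimator $\widehat\bfT_\star$, depending only on $(q,n,\epsilon,\delta,b)$, with the following property. Suppose that Assumptions~\ref{a:moments} and~\ref{a:cont} hold with $q<p<2q$ and $\kappa_p\le A\,b^{1/2-1/p}$ for some $A\ge1$. Then, with probability at least $1-\delta$,
\[
\|\widehat\bfT_\star-\bfT\|\lesssim_{p,q,A}b^{\frac q2-1}\|\bfSigma\|^{\frac q2}
\left\{\sqrt{\frac{\erank(\bfSigma)}{n/b}}+\left(\frac{\erank_{p,q}(\bfSigma)+\log(1/\delta)+\epsilon n}{n/b}\right)^{\theta}\right\}.
\]
\end{theorem}

The choice $b=\lceil B\rceil$ gives the sharp dependence on $\kappa$. The choice $b=1$ needs no knowledge of $p$ or $\kappa_p$, at the price of a constant that depends on $\kappa_p$.

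Part of the lower bound holds for all $p>q$.

\begin{proposition}[Lower bound for all moments]\label{p:lower}
Let $p>q$, and let $\kappa,\delta,\epsilon,B,N,t$ be as in Theorem~\ref{t:main}. For all $n,d\ge1$ and every spectrum,
\[
\risk\gtrsim_{p,q}B^{\frac q2-1}\lambda_1^{\frac q2}\min\left\{1,\ \sqrt{\frac{\erank(\lambda)+\log(1/\delta)}{N}}+\Big(\frac tN\Big)^\theta\right\}.
\]
\end{proposition}

At $p=2q$ we have $B^{q/2-1}N^{-1/2}=\kappa^qn^{-1/2}$. Hence the factor $\kappa_{2q}^q$ in the leading term of \cite{ORT}, which their optimality statement leaves aside, is necessary.

Finally we turn to their estimator. Let $\mathsf T_k(\bu)$ be the average of the numbers $\langle\tilde\bx_i,\bu\rangle^q$ after the $k$ largest and the $k$ smallest are discarded. Let $\widehat\bfT_k$ be any symmetric tensor minimizing $\sup_{\|\bu\|_2=1}|\widehat\bfT_k(\bu)-\mathsf T_k(\bu)|$.

\begin{proposition}[Trimmed means are suboptimal]\label{p:trim}
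Let $q<p<2q$. There are $c,C>0$, depending only on $(p,q)$, such that the following holds. Let $C\le R\le c\,n^{1/(q-1)}$, $d=n+1$, $\lambda=(1,R/n,\ldots,R/n)$ and $\epsilon=0$. For some law in $\calP(\lambda,p,2\sqrt p)$, with probability at least $1/2$,
\[
\|\widehat\bfT_k-\bfT\|\ge c\,(R/n)^{\theta}
\]
simultaneously for all $R\le k\le n/4$. If $q$ is even, this holds simultaneously for all $0\le k\le n/4$.
\end{proposition}

On this class, with $\delta=1/8$, Theorem~\ref{t:main} gives $\risk\asymp n^{-\theta}+\sqrt{R/n}$. For example, with $q=2$, $p=3$ and $R=n^{1/3}$, the minimax error is of order $n^{-1/3}$, while trimming has error at least of order $n^{-2/9}$. The rule of \cite{ORT} selects $k\ge\erank(\bfSigma)=1+R$ whenever its rank estimate is accurate. So for large $n/R$ the proposition applies to that rule for every $q$.

\paragraph{Our contributions.} We identify the Lorentz rank as the complexity parameter of the weak-moment regime, including the change of its second index at $p=2q-2$. We prove that it is necessary, by a construction that hides information at all scales at once. We prove that it is sufficient, by an estimator that needs no prior information on the covariance. To our knowledge, the resulting rate is new even for $q=2$.

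\paragraph{The estimator.} Half of the sample is used to find nested subspaces, of dimension about $2^j$, outside which the variance is small. These subspaces define approximations $\pi_j\bu$ of each unit vector $\bu$, and $\pi_j$ takes $\exp(O(2^j))$ values. On the other half, we estimate the mean of each link
\[
\langle\bx,\pi_j\bu\rangle^q-\langle\bx,\pi_{j-1}\bu\rangle^q
\]
by a median of about $2^j$ block means. We add these estimates and fit a symmetric tensor to the sum. Thus the leading directions are treated with few blocks and incur little bias, whereas a trimmed mean uses the same $k$ for all directions. A final selection among subsamples handles contamination.

\paragraph{Overview of the proof.} Let $\lambda_1=1$ and fix $\kappa$. Consider $2^j$ coordinates of variance about $\lambda_{2^j}$. Their correlations with the first coordinate cannot be learned if they occur only on an event of probability about $2^j/n$. The moment assumption lets $\bx$ be inflated by $(n/2^j)^{1/p}$ on this event, which produces an error $\sqrt{\lambda_{2^j}}(2^j/n)^\theta$. If $\theta=1/2$, this depends only on the trace of the block. If $\theta<1/2$, it decreases when the same trace is spread over more coordinates.

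The errors from different blocks are orthogonal, but all the rare events draw on the $p$th moment of the same first coordinate. Dividing this moment optimally among them gives the index $s$. The upper bound uses the same constraint: one marginal cannot have extremal tails at all scales (Lemma~\ref{l:budget}).

\begin{remark}[Limitations]
Our estimator involves exhaustive searches, and we make no claim of computational efficiency. The constants in Theorems~\ref{t:main} and~\ref{t:upper} are not uniform as $p$ approaches $q$ or $2q$. The lower bounds do not cover $\kappa<\sqrt{2p}$.
\end{remark}

\subsection{Comparison with prior robust tensor estimators}

The closest work is \cite{ORT}, which has the best weak-moment bound known to us. Mendelson \cite{M} earlier used directional trimmed means to obtain dimension-dependent bounds under at least $2q$ moments. Tang, Han and Zhang \cite{THZ} found the minimax rate $\min\{1,\sqrt{d/n}\}$ for moment and cumulant tensors of subgaussian vectors.

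The idea of applying a robust scalar estimator to each link of a chain is due to Bartl and Mendelson \cite{BM}. For $q$th powers, their theorem requires $4(q-1)$ moments and prior knowledge of the $L^2$ metric up to constants. Its error is governed by the Gaussian width. Our links need not have a variance, and we learn the required geometry from the data. Our analysis leads to a functional of the type $\gamma_{\alpha,\beta}$ of Talagrand \cite{T}, in place of $\gamma_2$. Lemma~\ref{l:nets} is an explicit variant of his estimates for ellipsoids.

\subsection{Additional related work}

\paragraph{Covariance estimation.} The dimension-free results of \cite{MZ,AZ,OR} assume at least four moments. Sample covariances with fewer moments were studied by Srivastava and Vershynin \cite{SV} and by Tikhomirov \cite{Tik}. For isotropic vectors and $2<p<4$, the bound in \cite{Tik} is $(d/n)^{1-2/p}$ up to logarithms, plus a term involving the largest sample norm.

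\paragraph{Mean estimation.} Scalar rates without a variance are in \cite{BCL,DLLO}. Cherapanamjeri, Tripuraneni, Bartlett and Jordan \cite{CTBJ} found the dimension-dependent multivariate rate. Their lower bound places the information on an event of probability about $d/n$, which is the single-scale precursor of our construction. A preliminary estimate of directional variances also appears in \cite{LM2}. Our pilot estimate uses the uniform median-of-means argument of \cite{LM1}. The contamination lower bound is the usual two-point argument; see \cite{CGR,ORT}.

\subsection{Organization}

Section~\ref{s:prelim} collects standard tools, and Section~\ref{s:lower} proves the lower bounds. Sections~\ref{s:nets} and~\ref{s:chain} construct and analyze the estimator for clean data. Section~\ref{s:robust} handles contamination and proves Theorems~\ref{t:main} and~\ref{t:upper}. The supplement (Section~\ref{s:supp}) proves two auxiliary lemmas and Proposition~\ref{p:trim}.

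\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.} We write $\mbS$ and $\mbB$ for the Euclidean unit sphere and ball, and $\sigma(\bu):=\|\bfSigma^{1/2}\bu\|_2$. Implicit constants depend on $(p,q)$, and also on $A$ in the proof of Theorem~\ref{t:upper}. Minimizers and bases are chosen measurably. Interpolation between $L^2$ and $L^p$ gives
\begin{equation}\label{e:interp}
\esp|\langle\bx,\bu\rangle|^q\le\kappa_p^{p(q-2)/(p-2)}\sigma(\bu)^q .
\end{equation}

\paragraph{Classical inequalities.} Besides symmetrization and the Hoeffding and bounded differences inequalities \cite{BLM}, we use the following facts.
\begin{itemize}
\item[(F1)] A symmetric tensor satisfies $|\bfT(\bu_1,\ldots,\bu_q)|\le\|\bfT\|$ for all unit vectors $\bu_1,\ldots,\bu_q$ \cite{Ba}.
\item[(F2)] The two error probabilities of any test between $P$ and $Q$ add up to at least $1-\sqrt{\KL(P\|Q)/2}$, and to at least $\frac12e^{-\KL(P\|Q)}$ \cite[Chapter 2]{Ts}.
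\item[(F3)] For i.i.d.\ centered $Z_i$, Rosenthal's inequality gives $\|b^{-1/2}\sum_{i\le b}Z_i\|_{L^p}\lesssim_p\|Z_1\|_{L^2}+b^{1/p-1/2}\|Z_1\|_{L^p}$ \cite{BLM}.
\item[(F4)] If $\phi$ is $1$-Lipschitz with $\phi(0)=0$, the $\varepsilon_i$ are independent signs and $\mathcal Z\subset\re^n$ is bounded, then $\esp\sup_{z\in\mathcal Z}\sum_i\varepsilon_i\phi(z_i)\le\esp\sup_{z\in\mathcal Z}\sum_i\varepsilon_iz_i$ \cite{BLM}.
\item[(F5)] For $m\le n$, all $m$ singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt m+z$ of $\sqrt n$, with probability at least $1-2e^{-z^2/2}$ \cite{DS}.
\end{itemize}

\paragraph{Median of means.} For an integrable random variable $f$ and $\alpha>0$, let
\[
[f]_\alpha:=\inf\big\{\|g\|_{L^1}+\sqrt\alpha\,\|h\|_{L^2}:\ g,h\ge0,\ |f|\le g+h\big\}.
\]
This is Peetre's $K$-functional for the pair $(L^1,L^2)$. It is subadditive and monotone in $|f|$, nondecreasing in $\alpha$, and satisfies $[f]_{C\alpha}\le\sqrt C[f]_\alpha$ for $C\ge1$. Given $n'\ge K$ independent copies of $f$, let $\MoM_K(f)$ be the lower median of their means over $K$ disjoint blocks of size $\lfloor n'/K\rfloor$.

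\begin{lemma}[Median of means]\label{l:mom}
With probability at least $1-e^{-K/8}$, we have $|\MoM_K(f)-\esp f|\le8[f]_{K/n'}$.
\end{lemma}
\begin{proof}
If $|f|\le g+h$, write $f=f'+f''$ with $|f'|\le g$ and $|f''|\le h$. Each block has at least $n'/(2K)$ points, so its mean $\bar f$ satisfies $\esp|\bar f-\esp f|\le2\|g\|_{L^1}+\sqrt{2K/n'}\|h\|_{L^2}$. Hence $\esp|\bar f-\esp f|\le2[f]_{K/n'}$, and each block violates the stated bound with probability at most $1/4$. By Hoeffding's inequality, half or more of the blocks do so with probability at most $e^{-K/8}$.
\end{proof}

\section{Lower bounds \& hypercubes}\label{s:lower}

In this section $\lambda_1=1$, $D:=\mathrm{diag}(\sqrt{\lambda_i})$ and $\erank:=\erank(\lambda)$. Let $\bg$ be a standard Gaussian vector. Independently, let $\zeta$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. Then
\[
\esp\zeta=0,\qquad\esp\zeta^2=1,\qquad|\zeta|\le\sqrt2,\qquad\mu:=\esp\zeta^q\ge1/2 .
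\]
We also use $\|g_1\|_{L^p}\le\sqrt p$.

\subsection{Thinning, padding \& a hypercube lemma}

\emph{Thinning.} Let $\calP_0:=\calP(\lambda,p,\sqrt{2p})$, and put
\[
\eta:=(\sqrt{2p}/\kappa)^{2p/(p-2)}\le1,\qquad N_0:=\eta n\asymp N .
\]
Given $\by$ with law in $\calP_0$, let $\bx$ equal $\eta^{-1/2}\by$ with probability $\eta$ and $\mathbf 0$ otherwise. This preserves the covariance and multiplies $\kappa_p$ by $\eta^{1/p-1/2}$, so the law of $\bx$ lies in $\calP(\lambda,p,\kappa)$. The tensor is multiplied by $\eta^{1-q/2}\asymp B^{q/2-1}$. By convexity, the Kullback--Leibler divergence between two thinned $n$-samples is at most $N_0$ times that between the original laws. We will bound from below
\[
\mathfrak m:=\eta^{q/2-1}\risk .
\]

\emph{Padding.} Call a centered vector $\bz$ \emph{admissible} if $\|\langle\bz,\bu\rangle\|_{L^p}\le\|\bu\|_2$ for all $\bu$. Its \emph{padding} $\by$ equals $D\bz$ or $D\bg$, with probability $1/2$ each. The covariance of $\by$ lies between $D^2/2$ and $D^2$, and $\|\langle\by,\bu\rangle\|_{L^p}\le\sqrt p\|D\bu\|_2$. So the law of $\by$ lies in $\calP_0$.

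The next lemma is Assouad's argument.

\begin{lemma}[Hypercube lemma]\label{l:cube}
Let $I\subset\{2,\ldots,d\}$ and $c\in[0,\infty)^I$. Suppose that laws $Q_\omega\in\calP_0$, indexed by $\omega\in\{\pm1\}^I$, satisfy $\esp_{Q_\omega}[y_1^{q-1}y_i]=\omega_ic_i$ for $i\in I$. Suppose also that $\KL(Q_\omega\|Q_{\omega'})\le1/(8N_0)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then $\mathfrak m\ge\|c\|_2/\sqrt8$.
\end{lemma}
\begin{proof}
Assume $c\ne0$. Draw $\omega$ uniformly and give the estimator a clean thinned sample. Let $\widehat\omega_i\in\{\pm1\}$ be the sign of $\widehat\bfT(\be_1,\ldots,\be_1,\be_i)$. By (F2), $\prob(\widehat\omega_i\ne\omega_i)\ge3/8$. Therefore
\[
U:=\|c\|_2^{-2}\sum_{i\in I}c_i^2\mathbf 1_{\{\widehat\omega_i\ne\omega_i\}}\in[0,1]
\]
has mean at least $3/8$, and $\prob(U\ge1/8)\ge1/4>\delta$. This bound also holds for some fixed $\omega$. Finally, (F1) gives $\|\widehat\bfT-\bfT\|^2\ge\eta^{2-q}\|c\|_2^2\,U$.
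\end{proof}

\subsection{Proof of Proposition \ref{p:lower}}

\textbf{Step 1: one rare event.} For $0<\alpha\le1/2$, let $\bz$ equal $\alpha^{-1/p}\zeta\be_1/\sqrt2$ with probability $\alpha$ and $\mathbf 0$ otherwise. It is admissible. Let $P_\alpha$ be its padded and thinned law, and let $P_0$ be the law obtained from $\bz=\mathbf 0$. Their tensors are at distance $\Delta\asymp\eta^{1-q/2}\alpha^\theta$. Suppose that $\risk<\Delta/2$. Then some test between $P_0$ and $P_\alpha$ errs with probability at most $\delta$ under each law, even with contamination.

The law $P_\alpha$ is obtained from $P_0$ by moving mass $\eta\alpha/2$ away from the origin, and $P_0\{\mathbf 0\}\ge1/2$. Hence $P_\alpha\ge(1-\eta\alpha)P_0$ and $P_\alpha^{\otimes n}\ge e^{-2N_0\alpha}P_0^{\otimes n}$ as measures. If $N_0\alpha\le\frac14\log(1/\delta)$, the test therefore errs under $P_\alpha$ with probability at least $\sqrt\delta(1-\delta)>\delta$. This is a contradiction.

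Next, the two samples can be coupled so that they differ in $N_0\alpha/2$ positions on average. If $N_0\alpha\le\epsilon n$, Markov's inequality shows that the adversary can turn the $P_\alpha$-sample into the $P_0$-sample with probability at least $1/2$. The test then errs with probability at least $1/2-\delta>\delta$, again a contradiction. Taking the largest $\alpha$ allowed by either argument gives
\[
\mathfrak m\gtrsim\min\{1,t/N_0\}^\theta .
\]

\textbf{Step 2: the Gaussian confidence term.} Pad $\bz=\xi\zeta\be_1/\sqrt2$, where $\xi$ is an independent Bernoulli variable with parameter $1/2+h$ or $1/2$. The two padded laws have divergence at most $2h^2$, and their tensors are at distance of order $h$. Take $h^2:=\min\{1/4,\log(1/\delta)/(8N_0)\}$. By (F2), the errors of any test between the thinned samples add up to at least $\delta^{1/4}/2>2\delta$. Thus
\[
\mathfrak m\gtrsim\min\{1,\sqrt{\log(1/\delta)/N_0}\}.
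\]

\textbf{Step 3: the effective rank.} Now let $h:=\frac14\max\{N_0,\erank\}^{-1/2}$, and define $Q_\omega$ by
\[
y_1:=\zeta,\qquad y_i:=\sqrt{\lambda_i}\,(g_i+h\omega_i\zeta)\quad(2\le i\le d).
\]
Then $\by=(\mathbf I+\bv\be_1^\top)D(\zeta,g_2,\ldots,g_d)^\top$ with $\|\bv\|_2\le h\sqrt{\erank}\le1/4$. So the $i$th eigenvalue of the covariance lies in $[\frac9{16}\lambda_i,\frac{25}{16}\lambda_i]$. Each marginal has the law of $a\zeta+a'g_1$ for some $a,a'$, and
\begin{equation}\label{e:zeta}
\|a\zeta+a'g_1\|_{L^p}\le\sqrt2|a|+\sqrt p|a'|\le\sqrt{2p}\,\sqrt{a^2+a'^2}.
\end{equation}
Hence $Q_\omega\in\calP_0$. Conditioning on $\zeta$ shows that neighbors have divergence at most $2h^2\le1/(8N_0)$. Lemma~\ref{l:cube} applies with $c_i=\mu h\sqrt{\lambda_i}$ and gives
\[
\mathfrak m\gtrsim\sqrt{(\erank-1)/\max\{N_0,\erank\}} .
\]
If $\erank\ge2$, this is of order $\min\{1,\sqrt{\erank/N_0}\}$. If $\erank<2$, Step 2 gives that bound. The three steps together prove the proposition.\qed

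\subsection{The multiscale hypercube}

Let $q<p<2q$. Put $\nu_j:=2^{j\theta}\sqrt{\lambda_{2^j}}$ and $\calJ:=\{j\ge1:2^j\le\min\{N_0,d\}\}$.

\begin{lemma}[Multiscale lower bound]\label{l:multi}
We have $\mathfrak m\gtrsim N_0^{-\theta}\,\|(\nu_j)_{j\in\calJ}\|_{\ell_s}$.
\end{lemma}
\begin{proof}
Write $\nu:=(\nu_j)_{j\in\calJ}$ and assume $\nu\ne0$. Fix weights $a_j\ge0$ with $\sum_{j\in\calJ}a_j^p\le1$. Set
\[
I_j:=\{2^{j-1}+1,\ldots,2^j\},\qquad\alpha_j:=\frac{2^j}{16N_0},\qquad\gamma:=\frac1{\sqrt p+3}.
\]
Note that $\sum_{j\in\calJ}\alpha_j\le1/8$. For each $j\in\calJ$, with probability $\alpha_j$ let
\[
\bz:=\gamma\,\alpha_j^{-1/p}\Big(a_j\zeta\be_1+\sum_{i\in I_j}\big(g_i+2^{-j/2}\omega_i\zeta\big)\be_i\Big).
\]
With the remaining probability let $\bz:=\mathbf 0$.

This vector is centered. Since $|I_j|=2^{j-1}$, we have $|\zeta\sum_{i\in I_j}2^{-j/2}\omega_iu_i|\le\|\bu_{I_j}\|_2$. Minkowski's inequality and $p\ge2$ then give
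\[
\|\langle\bz,\bu\rangle\|_{L^p}\le\gamma\Big(\sum_{j\in\calJ}\big(\sqrt2a_j|u_1|+(\sqrt p+1)\|\bu_{I_j}\|_2\big)^p\Big)^{1/p}\le\|\bu\|_2 .
\]
So $\bz$ is admissible. Let $Q_\omega$ be the law of its padding.

Condition on the mixture component and on $\zeta$. Flipping $\omega_i$, for $i\in I_j$, affects only component $j$, where it shifts a unit Gaussian by $2^{1-j/2}|\zeta|$. The divergence between neighbors is therefore at most $\alpha_j2^{1-j}=1/(8N_0)$. Moreover, for $i\in I_j$,
\[
\esp[y_1^{q-1}y_i]=\omega_i\cdot\tfrac12\gamma^q\mu\,\alpha_j^\theta a_j^{q-1}2^{-j/2}\sqrt{\lambda_i}.
\]
As $\lambda_i\ge\lambda_{2^j}$ on $I_j$, Lemma~\ref{l:cube} yields
\[
\mathfrak m^2\gtrsim N_0^{-2\theta}\sum_{j\in\calJ}a_j^{2q-2}\nu_j^2 .
\]
If $s=\infty$, put all the weight on an index maximizing $\nu_j$. Otherwise take $a_j:=(\nu_j/\|\nu\|_{\ell_s})^{s/p}$ and use the identity $2+(2q-2)s/p=s$. In both cases the sum equals $\|\nu\|_{\ell_s}^2$.
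\end{proof}

\section{Subspaces \& nets}\label{s:nets}

In this section and the next we work under the hypotheses of Theorem~\ref{t:upper} with $\epsilon=0$. By homogeneity we assume $\|\bfSigma\|=1$. The symbols $\lambda_i$, $\erank$ and $\erank_{p,q}$ now refer to $\bfSigma$. Set
\[
N:=n/b,\qquad t:=\log(1/\delta),\qquad j_0:=\lceil\log_2t\rceil,\qquad K_j:=2^{j+7},
\]
and let $J$ be the largest integer with $K_J\le N/4$.

If $J\le j_0$, the estimator returns $\mathbf 0$. In that case $N\lesssim t$, and \eqref{e:interp} gives $\|\bfT\|\lesssim b^{q/2-1}$, so the bound of Theorem~\ref{t:upper} holds. From now on $J>j_0$. In particular $t\le N$ and $2^J\asymp N$.

\subsection{Learning the subspaces}

Split the first $b\lfloor N/2\rfloor$ observations into groups of size $b$. Let $\by_i$ be $b^{-1/2}$ times the sum of group $i$. These vectors are i.i.d.\ with covariance $\bfSigma$. By (F3), $\|\langle\by,\bu\rangle\|_{L^p}\lesssim\sigma(\bu)$. Interpolating $L^2$ between $L^1$ and $L^p$, we get
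\begin{equation}\label{e:L1}
\sigma(\bu)\lesssim L(\bu):=\esp|\langle\by,\bu\rangle|\le\sigma(\bu).
\end{equation}
Define $\widehat L(\bu):=\MoM_{K_{j_0}}(|\langle\by,\bu\rangle|)$, with the same blocks for all $\bu$.

\begin{lemma}[Pilot estimate; proof in \S\ref{ss:pilot}]\label{l:pilot}
With probability at least $1-\delta/2$,
\[
\sup_{\bu\in\mbB}|\widehat L(\bu)-L(\bu)|\lesssim\sqrt{(\erank+t)/N}.
\]
\end{lemma}

For $j_0<j\le J$, let $W_j$ minimize $\sup\{\widehat L(\bu):\bu\in\mbB\cap W^\perp\}$ over subspaces $W$ of dimension $\min\{2^j-1,d\}$. Put $V_{j_0}:=\{\mathbf 0\}$, $V_j:=V_{j-1}+W_j$ and $V_{J+1}:=\re^d$. The spaces
\[
H_l:=V_{l+1}\cap V_l^\perp,\qquad j_0\le l\le J,
\]
form an orthogonal decomposition of $\re^d$, and $\dim H_l\le2^{l+1}$ for $l<J$. Define
\[
w_l:=\sup_{\bu\in H_l\cap\mbB}\sigma(\bu),\qquad\Lambda:=\big\|(2^{l\theta}w_l)_{j_0\le l\le J}\big\|_{\ell_s}.
\]

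\begin{lemma}[Widths of the subspaces]\label{l:widths}
On the event of Lemma~\ref{l:pilot},
\[
N^{-\theta}\Lambda\lesssim\sqrt{\erank/N}+\big((\erank_{p,q}+t)/N\big)^\theta .
\]
\end{lemma}
\begin{proof}
For $l>j_0$ we have $H_l\subset W_l^\perp$. Compare $W_l$ with a leading eigenspace of $\bfSigma$ of the same dimension. By \eqref{e:L1} and two uses of Lemma~\ref{l:pilot},
\[
w_l\lesssim\sqrt{\lambda_{2^l}}+\sqrt{(\erank+t)/N}.
\]
Also $w_{j_0}\le1$. Hence $\Lambda\lesssim t^\theta+\erank_{p,q}^\theta+N^\theta\sqrt{(\erank+t)/N}$. It remains to note that $\sqrt{t/N}\le(t/N)^\theta$.
\end{proof}

\subsection{Approximating the sphere}

Let $\beta$ be the conjugate exponent of $p/(q-1)$. Then $1/s=\max\{0,1/\beta-1/2\}$.

\begin{lemma}[Nets]\label{l:nets}
There are maps $\pi_j:\mbS\to\re^d$, $j_0\le j\le J$, depending only on the spaces $H_l$, such that $\pi_{j_0}=\mathbf 0$ and $\pi_j$ takes at most $\exp(8\cdot2^j)$ values. For every $\bu\in\mbS$, the numbers $\rho_j:=\sigma(\bu-\pi_j\bu)$ satisfy
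\[
\rho_j\le1\qquad\text{and}\qquad\big\|(2^{j\theta}\rho_j)_{j_0\le j\le J}\big\|_{\ell_\beta}\lesssim\Lambda .
\]
\end{lemma}
\begin{proof}
Fix $j_0\le l<j\le J$. For $0\le i<j$, choose a $2^{l-j-i-1}$-net of $H_l\cap2^{-i}\mbB$ with at most $(1+2^{j-l+2})^{\dim H_l}$ points. Let $\bv\in H_l\cap\mbB$. If $\|\bv\|_2\le2^{-j}$, put $\pi_{j,l}\bv:=\mathbf 0$. Otherwise $2^{-i-1}<\|\bv\|_2\le2^{-i}$ for some $i<j$, and $\pi_{j,l}\bv$ is a nearest point of the $i$th net. In either case,
\begin{equation}\label{e:quant}
\|\bv-\pi_{j,l}\bv\|_2\le\min\big\{\|\bv\|_2,\ 2^{l-j}(\|\bv\|_2+2^{-l})\big\}.
\end{equation}
Let $\bu_l$ be the projection of $\bu$ onto $H_l$, and set $\pi_j\bu:=\sum_{j_0\le l<j}\pi_{j,l}\bu_l$. The logarithm of the number of values of $\pi_j$ is at most
\[
j\log(j+1)+(\log2)\sum_{l<j}2^{l+1}(j-l+3)\le2^j+10(\log2)2^j\le8\cdot2^j .
\]

By \eqref{e:quant} and orthogonality, $\rho_j\le\|\bu-\pi_j\bu\|_2\le1$. Put $v_l:=\|\bu_l\|_2+2^{-l}$, so that $\|(v_l)\|_{\ell_2}\le3$. The triangle inequality for $\sigma$ and \eqref{e:quant} give
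\[
2^{j\theta}\rho_j\le\sum_{l=j_0}^J2^{(j-l)\theta}\min\{1,2^{l-j}\}\cdot2^{l\theta}w_lv_l .
\]
This is a convolution with a summable kernel, since $0<\theta<1$. By Young's inequality,
\[
\|(2^{j\theta}\rho_j)\|_{\ell_\beta}\lesssim\|(2^{l\theta}w_lv_l)\|_{\ell_\beta}\le3\Lambda .
\]
The last step is H\"older's inequality if $\beta<2$. If $\beta\ge2$, it follows from $\|\cdot\|_{\ell_\beta}\le\|\cdot\|_{\ell_2}$.
\end{proof}

\section{Chaining arguments}\label{s:chain}

For $\bu\in\mbS$ and $j_0<j\le J$, define the link $f_{j,\bu}:=\langle\bx,\pi_j\bu\rangle^q-\langle\bx,\pi_{j-1}\bu\rangle^q$. Using the $n'\ge n/2$ observations left over from Section~\ref{s:nets}, set
\begin{equation}\label{e:est}
\widehat F(\bu):=\sum_{j=j_0+1}^J\MoM_{K_j}(f_{j,\bu}),\qquad
\widehat\bfT\in\argmin_{\mathbf S}\ \sup_{\bu\in\mbS}|\mathbf S(\bu)-\widehat F(\bu)|,
\end{equation}
where $\mathbf S$ ranges over symmetric tensors of order $q$. The construction does not involve $p$ or $A$.

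Bounding each link by its $L^{p/q}$ norm would give $\ell_2$ in place of $\ell_s$. The next lemma supplies the sharp index. From here on, $\alpha_j:=2^j/n$ for $j\in\mathbb Z$.

\begin{lemma}[One moment shared among all scales; proof in \S\ref{ss:budget}]\label{l:budget}
For each $Z\in L^p$ there is a nonnegative sequence $(a_j)_{j\in\mathbb Z}$ with $\|(a_j)\|_{\ell_{p/(q-1)}}\lesssim\|Z\|_{L^p}^{q-1}$ such that
\[
\big[|Z|^{q-1}Y\big]_{\alpha_j}\le a_j\,\alpha_j^\theta\,\|Y\|_{L^p}\qquad\text{for all }Y\in L^p\text{ and }j\in\mathbb Z .
\]
In particular, $[|Y|^q]_{\alpha_j}\lesssim\alpha_j^\theta\|Y\|_{L^p}^q$.
\end{lemma}

\begin{proposition}[Clean data]\label{p:clean}
When $\epsilon=0$, the estimator $\widehat\bfT$ satisfies the conclusion of Theorem~\ref{t:upper}.
\end{proposition}
\begin{proof}
\textbf{Step 1: a union bound.} Condition on the observations used in Section~\ref{s:nets}. There are at most $\exp(12\cdot2^j)$ distinct links at level $j$, and Lemma~\ref{l:mom} fails for each with probability at most $\exp(-16\cdot2^j)$. Moreover, $\sum_{j>j_0}\exp(-4\cdot2^j)\le\delta/2$ and $K_j/n'\le2^8\alpha_j$. The links telescope, so with probability at least $1-\delta/2$,
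\begin{equation}\label{e:union}
\big|\widehat F(\bu)-\bfT(\pi_J\bu)\big|\lesssim\sum_{j=j_0+1}^J[f_{j,\bu}]_{\alpha_j}\qquad\text{for all }\bu\in\mbS .
\end{equation}

\textbf{Step 2: summing the links.} Fix $\bu\in\mbS$ and put
\[
Z:=\langle\bx,\bu\rangle,\qquad Y_j:=|\langle\bx,\bu-\pi_j\bu\rangle|+|\langle\bx,\bu-\pi_{j-1}\bu\rangle|,\qquad\bar\rho_j:=\rho_j+\rho_{j-1}.
\]
Then $\|Z\|_{L^p}\le\kappa_p$ and $\|Y_j\|_{L^p}\le\kappa_p\bar\rho_j$. Also
\[
|f_{j,\bu}|\le qY_j(|Z|+Y_j)^{q-1}\lesssim|Z|^{q-1}Y_j+Y_j^q .
\]
The variable $Z$ is the same at every level, so Lemma~\ref{l:budget} provides a single sequence $(a_j)$ with
\[
\sum_j[f_{j,\bu}]_{\alpha_j}\lesssim n^{-\theta}\Big(\kappa_p\sum_ja_j2^{j\theta}\bar\rho_j+\kappa_p^q\sum_j2^{j\theta}\bar\rho_j^{\,q}\Big).
\]
By H\"older's inequality and Lemma~\ref{l:nets}, the first sum is $\lesssim\kappa_p^{q-1}\Lambda$. The same lemma gives $\bar\rho_j\lesssim\min\{1,\Lambda2^{-j\theta}\}$. So the second sum is at most a constant times
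\[
\sum_{2^{j\theta}\le\Lambda}2^{j\theta}+\Lambda^q\sum_{2^{j\theta}>\Lambda}2^{-j\theta(q-1)}\lesssim\Lambda .
\]
The right side of \eqref{e:union} is therefore $\lesssim\kappa_p^qn^{-\theta}\Lambda\lesssim b^{q/2-1}N^{-\theta}\Lambda$.

\textbf{Step 3: the end of the chain.} By H\"older's inequality in $L^q$, \eqref{e:interp} and Lemma~\ref{l:nets},
\[
|\bfT(\bu)-\bfT(\pi_J\bu)|\lesssim b^{q/2-1}\rho_J(1+\rho_J)^{q-1}\lesssim b^{q/2-1}N^{-\theta}\Lambda .
\]
Since $\bfT$ is a candidate in \eqref{e:est},
\[
\|\widehat\bfT-\bfT\|\le2\sup_{\bu\in\mbS}|\widehat F(\bu)-\bfT(\bu)|\lesssim b^{q/2-1}N^{-\theta}\Lambda .
\]
Lemma~\ref{l:widths} and a union bound finish the proof.
\end{proof}

\section{The robust estimator}\label{s:robust}

An adversary can make the first half of the data depend on the second, which would invalidate the conditioning above. We avoid this by a majority argument that uses Proposition~\ref{p:clean} only on clean samples.

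\subsection{Proof of Theorem \ref{t:upper}}

Let $m:=\lfloor\epsilon n\rfloor$. If $m=0$, use $\widehat\bfT$. If $3m>n$, return $\mathbf 0$, which suffices by \eqref{e:interp}.

Otherwise, fix $3m$ disjoint groups of $\lfloor n/(3m)\rfloor$ indices. For each family $S$ of $m$ groups, run the clean-data estimator on the observations in these groups, with failure probability $8^{-m}\delta$. Call the result $\widetilde\bfT_S$. Choose a family $\widehat G$ of $2m$ groups that minimizes the diameter of
\[
\{\widetilde\bfT_S:S\subset\widehat G,\ |S|=m\},
\]
and let $\widehat\bfT_\star$ be any element of this set.

Let $\bfT_S$ be the result of the same computation on the uncontaminated sample. Each $S$ contains at least $n/6$ indices, and there are at most $8^m$ families $S$. Also $\log(8^m/\delta)\le\log(1/\delta)+3\epsilon n$. By Proposition~\ref{p:clean}, with probability at least $1-\delta$ we have $\|\bfT_S-\bfT\|\le\rho$ for all $S$, where $\rho$ is of the order claimed in the theorem.

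Work on this event. Some family $G$ of $2m$ groups is untouched by the adversary, and $\widetilde\bfT_S=\bfT_S$ for $S\subset G$. The diameter associated with $G$, and hence that associated with $\widehat G$, is at most $2\rho$. The intersection $G\cap\widehat G$ contains a family $S$ of $m$ groups. Therefore
\[
\|\widehat\bfT_\star-\bfT\|\le\|\widehat\bfT_\star-\widetilde\bfT_S\|+\|\bfT_S-\bfT\|\le3\rho ,
\]
as required.\qed

\subsection{Proof of Theorem \ref{t:main}}

For the upper bound, apply Theorem~\ref{t:upper} with $b=\lceil B\rceil\le2B$ and $A=1$. On $\calP(\lambda,p,\kappa)$, the norm and both ranks of $\bfSigma$ are comparable to those of $\lambda$. By \eqref{e:interp}, the zero estimator has error at most $B^{q/2-1}(2\lambda_1)^{q/2}$. The better of these two estimators gives the stated minimum.

For the lower bound, we return to the notation of Section~\ref{s:lower}. We must account for the indices outside $\calJ$. We have $\nu_0=1\le t^\theta$, and $\nu_j=0$ when $2^j>d$. Since $\lambda_{2^j}\le2^{-j}\erank$ and $\theta<1/2$,
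\[
\sum_{2^j>N_0}\nu_j\le\sqrt{\erank}\sum_{2^j>N_0}2^{j(\theta-1/2)}\lesssim N_0^\theta\sqrt{\erank/N_0}.
\]
Consequently,
\[
(\erank_{p,q}/N_0)^\theta\lesssim N_0^{-\theta}\|(\nu_j)_{j\in\calJ}\|_{\ell_s}+(t/N_0)^\theta+\sqrt{\erank/N_0}.
\]
By Lemma~\ref{l:multi} and Proposition~\ref{p:lower}, $\mathfrak m\gtrsim\min\{1,z\}$ for each of the three terms $z$ on the right. Since $N_0\asymp N$ and $\risk\asymp B^{q/2-1}\mathfrak m$, the lower bound follows.\qed

\section{Supplementary Material}\label{s:supp}

\subsection{Proof of Lemma \ref{l:pilot}}\label{ss:pilot}

Let $K:=K_{j_0}\asymp t$, and let $m$ be the block size, so that $Km\asymp N$. Let $D_k(\bu)$ be the mean of $|\langle\by_i,\bu\rangle|-L(\bu)$ over block $k$. Put
\[
\tau:=\frac8{\sqrt m}+32\sqrt{\frac{\erank}{Km}},\qquad
\Phi:=\sup_{\bu\in\mbB}\frac1K\sum_{k=1}^K\min\Big\{1,\frac{|D_k(\bu)|}{\tau}\Big\}.
\]
Each summand has mean at most $1/(\tau\sqrt m)\le1/8$. Symmetrize over blocks and apply (F4). Then symmetrize over the individual vectors and apply (F4) again. This gives
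\begin{align*}
\esp\Phi&\le\frac18+\frac2{K\tau}\,\esp\sup_{\bu\in\mbB}\sum_{k=1}^K\varepsilon_kD_k(\bu)
\le\frac18+\frac4{Km\tau}\,\esp\sup_{\bu\in\mbB}\sum_{i=1}^{Km}\varepsilon_i|\langle\by_i,\bu\rangle|\\
&\le\frac18+\frac4{Km\tau}\,\esp\Big\|\sum_{i=1}^{Km}\varepsilon_i\by_i\Big\|_2
\le\frac18+\frac4\tau\sqrt{\frac{\erank}{Km}}\le\frac14 .
\end{align*}
Changing one block changes $\Phi$ by at most $1/K$. So $\Phi<1/2$ with probability at least $1-e^{-K/8}\ge1-\delta/2$. On this event, for every $\bu\in\mbB$, more than half of the blocks have $|D_k(\bu)|<\tau$. Hence $|\widehat L(\bu)-L(\bu)|\le\tau\lesssim\sqrt{(\erank+t)/N}$.\qed

\subsection{Proof of Lemma \ref{l:budget}}\label{ss:budget}

For a random variable $f$ and $v>0$, let $f^*(v):=\inf\{z\ge0:\prob(|f|>z)\le v\}$. Then $\prob(|f|>f^*(v))\le v$, and $f^*(v)=0$ for $v\ge1$. Almost surely,
\[
|f|\le\sum_{l\in\mathbb Z}f^*(\alpha_l)\,\mathbf 1_{\{|f|>f^*(\alpha_{l+1})\}} .
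\]
Indeed, where $f\ne0$, the indicator equals one for all large $l$. If there is a smallest such $l$, then $|f|\le f^*(\alpha_l)$. If there is none, the sum is infinite, unless $f=0$ almost surely.

Bound the terms with $l\le j$ in $L^1$ and the others in $L^2$. This gives
\begin{equation}\label{e:K}
[f]_{\alpha_j}\le2\sum_{l\in\mathbb Z}\min\{1,2^{(j-l)/2}\}\,\alpha_lf^*(\alpha_l).
\end{equation}
Set $z_l:=\alpha_l^{1/p}Z^*(\alpha_l/2)$. Since $Z^*$ is nonincreasing,
\[
\sum_lz_l^p\le4\sum_l\int_{\alpha_l/4}^{\alpha_l/2}Z^*(v)^p\,dv=4\|Z\|_{L^p}^p .
\]
Now take $f=|Z|^{q-1}Y$. A union bound and Markov's inequality give
\[
\alpha_lf^*(\alpha_l)\le\alpha_lZ^*(\alpha_l/2)^{q-1}Y^*(\alpha_l/2)\le2\alpha_l^\theta z_l^{q-1}\|Y\|_{L^p}.
\]
By \eqref{e:K}, the required inequality holds with
\[
a_j:=4\sum_{l\in\mathbb Z}2^{(l-j)\theta}\min\{1,2^{(j-l)/2}\}\,z_l^{q-1}.
\]
The kernel is summable because $0<\theta<1/2$. Young's inequality then gives $\|(a_j)\|_{\ell_{p/(q-1)}}\lesssim\|(z_l)\|_{\ell_p}^{q-1}\lesssim\|Z\|_{L^p}^{q-1}$. The last assertion of the lemma is the case $Z=Y$.\qed

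\subsection{Proof of Proposition \ref{p:trim}}

\textbf{Step 1: the distribution.} Fix $\iota\in(0,1/2)$, depending only on $q$, so small that
\begin{equation}\label{e:iota}
\left(\frac{(1-\iota)^2}{4\iota+(1+\iota)^2}\right)^{q/2}\ge\frac34 ,
\end{equation}
and let $\alpha:=\iota R/n$. For each $i\le n$, draw independently a uniform sign $\varepsilon_i$, a copy $\zeta_i$ of $\zeta$, and $\bg_i\sim\mathcal N(\mathbf 0,\frac Rn\mathbf I_n)$. Put each index in a set $\calH$ independently with probability $\alpha$. Define
\[
\bx_i:=(\varepsilon_i,\bg_i)\quad\text{if }i\notin\calH,\qquad\bx_i:=\alpha^{-1/p}(\zeta_i,\bg_i)\quad\text{if }i\in\calH .
\]
The covariance is $(1-\alpha+\alpha^{1-2/p})\,\mathrm{diag}(\lambda)$, and the scalar factor lies in $[1,2]$. Inequality \eqref{e:zeta} also holds with a sign in place of $\zeta$, so $\kappa_p\le2^{1/p}\sqrt{2p}\le2\sqrt p$. Thus the law lies in $\calP(\lambda,p,2\sqrt p)$. Its tensor satisfies
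\begin{equation}\label{e:true}
\bfT(\be_1)=(1-\alpha)\esp\varepsilon_1^q+\mu\alpha^\theta,\qquad|\bfT(\bu)|\lesssim(R/n)^{q/2}\quad\text{for unit }\bu\perp\be_1 .
\end{equation}

Let $G$ be the matrix with rows $\bg_i$, and let $G_\calH$ consist of the rows in $\calH$. For $C$ large and $c$ small, Chebyshev's inequality and (F5) show that the following hold together with probability at least $1/2$:
\begin{itemize}
\item $1\le|\calH|\le2\iota R$ and $|\sum_{i\le n}\varepsilon_i|\le3\sqrt n$;
\item $\|G\|\le3\sqrt R$;
\item all $|\calH|$ singular values of $G_\calH$ lie in $[(1-\iota)\sqrt R,(1+\iota)\sqrt R]$.
\end{itemize}
The rest of the proof is deterministic on this event. We write $\tau:=C'\sqrt{R/n}$ for a sufficiently large $C'$ depending only on $(p,q)$.

\textbf{Step 2: simplifying the light observations.} Let $\bu=(u_1,\bu')\in\mbS$ and $\xi:=G\bu'$. Since $\|\xi\|_2\le3\sqrt R$ and $R^{q-1}\le n$,
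\[
\sum_{i\notin\calH}\big|\langle\bx_i,\bu\rangle^q-(\varepsilon_iu_1)^q\big|\lesssim\sum_i(|\xi_i|+|\xi_i|^q)\lesssim\sqrt{nR}+R^{q/2}\lesssim\sqrt{nR}.
\]
Sorting is a contraction in $\ell_1$, and $n-2k\ge n/2$. So a change of $\ell_1$-size $O(\sqrt{nR})$ in the $n$ values moves their trimmed mean by $O(\sqrt{R/n})$. At this cost we replace the values with $i\notin\calH$ by $(\varepsilon_iu_1)^q$.

\textbf{Step 3: odd $q$ and $k\ge R$.} At most $|\calH|\le k$ values now lie outside $[-1,1]$. Clipping them to this interval leaves the trimmed mean unchanged. The clipped list is within $\ell_1$-distance $2|\calH|+3\sqrt n\lesssim\sqrt{nR}$ of a list that is symmetric about zero. Hence $\sup_{\mbS}|\mathsf T_k|\le\tau$. The zero tensor is a candidate in the definition of $\widehat\bfT_k$, so $\|\widehat\bfT_k\|\le2\tau$. By \eqref{e:true},
\[
\|\widehat\bfT_k-\bfT\|\ge\mu\alpha^\theta-2\tau .
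\]

\textbf{Step 4: even $q$ and any $k\le n/4$.} The values with $i\notin\calH$ now all equal $u_1^q$. Add $u_1^q$ to each value with $i\in\calH$, at $\ell_1$-cost at most $|\calH|$. Since $n-|\calH|\ge k$, we obtain
\begin{equation}\label{e:E}
|\mathsf T_k(\bu)-u_1^q-E(\bu)|\le\tau,\qquad E(\bu):=F_k(u_1\zeta_\calH+G_\calH\bu').
\end{equation}
Here $F_k(\bv)$ is $\alpha^{-q/p}/(n-2k)$ times the sum of the $(|\calH|-k)_+$ smallest numbers among $v_i^q$, $i\in\calH$. The function $F_k$ is nonnegative, continuous and homogeneous of degree $q$.

Let $M:=\max_{\mbS}E$. For every $\bu\in\mbS$,
\[
\|u_1\zeta_\calH+G_\calH\bu'\|_2^2\le\|\zeta_\calH\|_2^2+\|G_\calH\|^2\le\big(4\iota+(1+\iota)^2\big)R .
\]
On the other hand, every direction in $\re^\calH$ is attained by some $G_\calH\bu'$ with $\|\bu'\|_2=1$ and $\|G_\calH\bu'\|_2\ge(1-\iota)\sqrt R$. By homogeneity and \eqref{e:iota}, some unit vector $\bu^*\perp\be_1$ has $E(\bu^*)\ge3M/4$.

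Because $q$ is even, $u_1^q+\frac M2\|\bu\|_2^q$ is the form of a symmetric tensor. By \eqref{e:E}, it is within $M/2+\tau$ of $\mathsf T_k$ on $\mbS$. Every minimizer therefore satisfies
\[
|\widehat\bfT_k(\bu)-u_1^q-E(\bu)|\le M/2+2\tau\qquad\text{for all }\bu\in\mbS .
\]
In particular, $\widehat\bfT_k(\bu^*)\ge M/4-2\tau$ and $\widehat\bfT_k(\be_1)\le1+3M/2+2\tau$. Comparing with \eqref{e:true},
\[
\|\widehat\bfT_k-\bfT\|\ge\max\Big\{\frac M4,\ \mu\alpha^\theta-\frac{3M}2\Big\}-3\tau\ge\frac{\mu\alpha^\theta}7-3\tau .
\]

Finally, $\theta<1/2$ and $R/n\le c$. For $c$ small enough we have $3\tau\le\mu\alpha^\theta/14$, and Steps 3 and 4 both give an error at least $c(R/n)^\theta$.\qed

\end{document}
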